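# Dirichlet Mixture Posteriors without Kullback–Leibler Conditions: Consistency and Convergence Rates

Claude

*Autonomous unpublished manuscript*

*AMS 2020 Subject Classifications.* 62G07, 62G20, 62F15.

> We study posterior distributions of Dirichlet process mixtures using only the prior mass of Hellinger balls around the true density. For an arbitrary kernel we prove Schwartz's weak consistency theorem with the Hellinger support in place of the Kullback–Leibler support. For location–scale mixtures on $\mathbb R^d$, with one scalar scale per component and any base measure of full support, the posterior is almost surely Hellinger consistent at every density. The same holds for multivariate normal mixtures with the usual inverse Wishart base measures. For kernels of finite Vapnik–Chervonenkis dimension, prior mass $e^{-n\varepsilon_n^2}$ on the Hellinger ball of radius $\varepsilon_n\to0$, with $n\varepsilon_n^2$ at least a power of $n$, gives the almost sure rate $\varepsilon_n\sqrt{\log n}$. No further condition on the base measure or the true density is needed, and the logarithm cannot be removed from the underlying finite-sample bound. We also show that consistency can fail when the components share one scale.

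## 1. Introduction

General theorems on posterior distributions rest on two hypotheses. The first, due to Schwartz (1965), is that the prior charges Kullback–Leibler neighborhoods of the true density $f_0$. The second limits the size of the model; see Barron, Schervish and Wasserman (1999), Ghosal, Ghosh and Van der Vaart (2000) and Shen and Wasserman (2001). Xing (2008) weakened both hypotheses in the almost sure rate theorem. There, size is measured by the Hausdorff $\alpha$-entropy, and prior concentration by a modification $H_*$ of the Hellinger distance $H$ which still involves the ratio $f_0/f$.

This raises the question whether one can use $H$ itself and omit the condition on size. For general priors one cannot. Hellinger balls are known to be usable when their radius is of order $n^{-1/2}$ (Le Cam, 1973; Birgé, 2015), which is too small to give the usual nonparametric rates. Kleijn and Zhao (2019) relax the Kullback–Leibler condition in exchange for conditions on the model. Baraud and Birgé (2020) obtain a theory based on Hellinger balls by replacing the likelihood with a different function.

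In this paper we give a positive answer for the ordinary posterior of Dirichlet process mixtures (Lo, 1984; Escobar and West, 1995), for large classes of kernels. The asymptotic theory of these priors has been built on the Kullback–Leibler condition, verified under moment, entropy or regularity assumptions on $f_0$. See Ghosal, Ghosh and Ramamoorthi (1999), Lijoi, Prünster and Walker (2005), Tokdar (2006), Wu and Ghosal (2008), Shen, Tokdar and Ghosal (2013) and Canale and De Blasi (2017). The closest work known to us is the preprint arXiv:2612.37389 (2026). For Gaussian mixtures it replaces prior entropy conditions by a sieve that the posterior itself selects, while keeping Kullback–Leibler support. We also use sieves selected by the posterior.

The Kullback–Leibler support of any prior is a meagre subset of the densities on $\mathbb R^d$. We prove that location–scale mixtures whose base measure has full support are consistent at *all* densities. This is a Bayesian counterpart of the theorem of Devroye (1983) on kernel estimators. For kernels of finite Vapnik–Chervonenkis dimension we also obtain rates, up to a logarithm, from the mass of Hellinger balls alone. These rates are therefore stable under small contaminations of $f_0$ by arbitrary densities.

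The usual proofs bound the integrated likelihood ratio from below. A Hellinger condition gives no such bound, since a few observations can make this ratio arbitrarily small. We show instead that the bound holds after a few observations are deleted. A Dirichlet mixture can put the deleted observations into clusters of their own. Their marginal likelihood, however small, then cancels between the numerator and the denominator of the posterior.

Section 2 states the general theorems. Section 3 treats multivariate normal mixtures, adaptive rates on Besov classes, and mixtures with a common scale. Section 4 contains the remaining proofs.

## 2. Notations and Theorems

Let $\mu$ be a $\sigma$-finite Borel measure on a Polish space $\mathbb X$, and let $X_1,X_2,\dots$ be i.i.d. with density $f_0$. We write $E$ for expectation under this law. The distribution with density $f$ is $P_f$, with $P_fu=\int uf\,d\mu$ and $P_0=P_{f_0}$. Put $H(f,g)=\|\sqrt f-\sqrt g\|_2$, so that $H(f,g)^2\le\|f-g\|_1\le2H(f,g)$. Denote
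$$A_r=\{f:H(f_0,f)\ge r\},\qquad B_\varepsilon=\{f:H(f_0,f)\le\varepsilon\},\qquad \bar\varepsilon^{\,2}=\varepsilon^2\log(1/\varepsilon).$$

A prior $\Pi$ is the law of a jointly measurable random density, and $\Pi_n$ is the posterior given $X_1,\dots,X_n$. The density $f_0$ is in the *Hellinger support* if $\Pi(B_\varepsilon)>0$ for all $\varepsilon>0$. The posterior is *strongly consistent* at $f_0$ if $\Pi_n(A_r)\to0$ almost surely for all $r>0$. Our prior concentration condition is
$$\Pi(B_\varepsilon)\ge e^{-n\varepsilon^2}.\tag{1}$$

For $I\subset[n]=\{1,\dots,n\}$ let
$$m_n(x_1,\dots,x_n)=\int\prod_{i=1}^nf(x_i)\,\Pi(df),\qquad R_I(f)=\prod_{i\in I}\frac{f(X_i)}{f_0(X_i)},\qquad Z_I=\int R_I(f)\,\Pi(df).$$
We assume throughout that $P_0(m_1>0)=1$, since otherwise the posterior is undefined with positive probability. This is automatic if the densities drawn from $\Pi$ are positive. It is also automatic if $f_0$ is in the Hellinger support, because $H(f_0,f)^2\ge P_0(m_1=0)$ for $\Pi$-almost all $f$.

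The following trimmed form of Xing (2008, Lemma 1) holds for every prior.

**Lemma 1.** *For every $\varepsilon>0$, with probability at least $1-4e^{-n\varepsilon^2}$,*
$$\sum_{O\subset[n]:\ |O|\le8n\varepsilon^2}Z_{[n]\setminus O}\ \ge\ \tfrac12\,e^{-7n\varepsilon^2}\,\Pi(B_\varepsilon).$$

To put the deleted observations back we need a property of the prior.

**Definition.** *The prior is supermultiplicative with exponent $\kappa\ge1$ if, for all $1\le j<n$ and all $x_1,\dots,x_n$,*
$$m_n(x_1,\dots,x_n)\ge\binom nj^{-\kappa}m_j(x_1,\dots,x_j)\,m_{n-j}(x_{j+1},\dots,x_n).$$

For such a prior all $Z_I$ are almost surely positive and finite.

A *kernel* is a jointly measurable family of densities $\psi_\theta$, with $\theta$ in a Polish space. The *Dirichlet mixture* with precision $M>0$ and base probability measure $G_0$ is the law of $f=\int\psi_\theta\,G(d\theta)$, where $G$ is a Dirichlet process with parameter $MG_0$. The standard facts on Dirichlet and Pitman–Yor processes used below are in Ghosal and Van der Vaart (2017, Chapters 4, 5 and 14).

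**Lemma 2.** *Every Dirichlet mixture is supermultiplicative with $\kappa=\max(1,1/M)$. So is every Pitman–Yor mixture with strength parameter $M>0$.*

For a set $A$ of densities define the testing risk
$$\rho_n(A)=\inf_\phi\Big(E\phi+\sup_{f\in A}E_f(1-\phi)\Big).$$
Here $\phi$ ranges over the tests based on $\lceil n/2\rceil$ observations, and $E_f$ refers to sampling from $f$.

**Theorem 1.** *Let $\Pi$ be supermultiplicative with exponent $\kappa$, and let $0<\varepsilon\le1/4$ satisfy (1). Then for every measurable set $A$,*
$$E\,\Pi_n(A)\le4e^{-n\varepsilon^2}+e^{60\kappa n\bar\varepsilon^{\,2}}\rho_n(A).$$

Since $\bar\varepsilon\to0$ as $\varepsilon\to0$, we obtain Schwartz's theorem without its Kullback–Leibler hypothesis.

**Corollary 1.** *Let $\Pi$ be supermultiplicative and let $f_0$ be in its Hellinger support. If measurable sets $D_n$ satisfy $\rho_n(D_n)=O(e^{-cn})$ for some $c>0$, then $\Pi_n(D_n)\to0$ almost surely. In particular, the posterior is almost surely weakly consistent at $f_0$.*

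*Proof.* Fix $\varepsilon\le1/4$ with $60\kappa\bar\varepsilon^{\,2}<c$. Then (1) holds for large $n$, and Theorem 1 gives $\sum_nE\,\Pi_n(D_n)<\infty$. By Hoeffding's inequality this applies to $D_n=\{f:|P_fu-P_0u|\ge\eta\}$, for every bounded measurable $u$ and $\eta>0$. ∎

**Corollary 2.** *Let $\Pi$ be supermultiplicative and let $f_0$ be in its Hellinger support. Suppose that for each $\eta\in(0,1)$ and all large $n$ there is a family $\mathcal S_n$ of at most $e^{n\eta^2/2}$ measurable subsets of $\mathbb X$ such that the sets*
$$\mathcal G_n=\Big\{f:\ \max_{S\in\mathcal S_n}\big(P_0(S)-P_f(S)\big)\ge\tfrac12\|f-f_0\|_1-11\eta\Big\}$$
*satisfy $\sum_nE\,\Pi_n(\mathcal G_n^c)<\infty$. Then the posterior is strongly consistent at $f_0$.*

*Proof.* Reject $f_0$ if some $S\in\mathcal S_n$ has empirical frequency below $P_0(S)-\eta$. For each $f$ in $D_n=\{f\in\mathcal G_n:\|f-f_0\|_1\ge26\eta\}$, some $S\in\mathcal S_n$ satisfies $P_f(S)\le P_0(S)-2\eta$. Hoeffding's inequality gives $\rho_n(D_n)\le(|\mathcal S_n|+1)e^{-n\eta^2}$. Now apply Corollary 1. ∎

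For Dirichlet mixtures, Hellinger concentration also bounds the number of components. Write the model with latent variables $\theta_1,\dots,\theta_n$ drawn from $G$, and $X_i$ drawn from $\psi_{\theta_i}$. By appending to $\theta$ a uniform coordinate that the kernel ignores, we may take $G_0$ nonatomic.

Let $K_n$ be the number of distinct $\theta_i$. Let $f^\circ$ be the mixture of $K_n$ kernels obtained by restricting $G$ to these values and normalizing. We use $\Pi_n$ also for the joint posterior of $G$ and the latent variables.

**Lemma 3.** *For a Dirichlet mixture and all $t>0$,*
$$\Pi_n\big(\|f-f^\circ\|_1\ge t\big)\le2^{M+1}e^{-nt/4}.\tag{2}$$
*If $0<\varepsilon\le1/4$ satisfies (1), then for all integers $l\ge1$, with $\lambda_n=1+M+M\log n$,*
$$E\,\Pi_n\big(K_n\ge8n\varepsilon^2+l\big)\le4e^{-n\varepsilon^2}+e^{60\kappa n\bar\varepsilon^{\,2}}(e\lambda_n/l)^l.\tag{3}$$

We say that a kernel has *dimension at most $V$* if the family of sets
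$$\{(x,y)\in\mathbb X\times[0,\infty):\ c\,\psi_\theta(x)>y\},$$
indexed by $c>0$ and $\theta$, has Vapnik–Chervonenkis dimension at most $V$. The positivity sets of a finite-dimensional space of functions form a Vapnik–Chervonenkis class. Hence all finite-dimensional exponential families have finite dimension in this sense. This includes the normal densities on $\mathbb R^d$ with unrestricted mean and covariance.

**Theorem 2.** *Let $\Pi$ be a Dirichlet mixture whose kernel has dimension at most $V$. Let $n\ge3$ and let $\varepsilon>0$ satisfy (1). Then*
$$E\,\Pi_n\big(A_{C\varepsilon\log n}\big)\le Ce^{-n\varepsilon^2},$$
*where $C$ depends only on $M$ and $V$. If moreover $n\varepsilon^2\ge n^a$ with $a>0$, then*
$$E\,\Pi_n\big(A_{C\varepsilon\sqrt{\log n}}\big)\le Ce^{-n\varepsilon^2},$$
*where $C$ depends only on $M$, $V$ and $a$.*

Along any sequence $\varepsilon_n$ satisfying (1) and $n\varepsilon_n^2\ge2\log n$ these bounds are summable, so the rates hold almost surely.

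The constants do not depend on $G_0$ or $f_0$. If (1) holds at a density $f_1$ with radius $\varepsilon$, it holds at $f_0$ with radius $\varepsilon+H(f_0,f_1)$. Thus, for a positive kernel, contaminating $f_1$ in proportion $\gamma$ by any density only replaces $\varepsilon$ by $\varepsilon+\sqrt{2\gamma}$.

The second bound of Theorem 2 has the right order.

**Theorem 3.** *Let $M=2$ and $\varepsilon_n=n^{-3/8}$. There are constants $V$ and $c>0$, and for each large $n$ a kernel of dimension at most $V$, a base measure and a density $f_0$, all depending on $n$, such that $\varepsilon_n$ satisfies (1) and*
$$E\,\Pi_n\big(A_{c\varepsilon_n\sqrt{\log n}}\big)\to1.$$

Because of the logarithm, Theorem 2 does not give consistency on the whole Hellinger support. The next theorem does so for location–scale kernels of any shape.

**Theorem 4.** *Let $\psi$ be any Lebesgue density on $\mathbb R^d$, and let $\Pi$ be any Dirichlet mixture of the kernels*
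$$\psi_{\xi,\sigma}(x)=\sigma^{-d}\psi\big((x-\xi)/\sigma\big),\qquad(\xi,\sigma)\in\mathbb R^d\times(0,\infty).$$
*Then the posterior is strongly consistent at $f_0$ if and only if $f_0$ is in the Hellinger support. If $G_0$ has full support, the posterior is strongly consistent at every density on $\mathbb R^d$.*

*Remark.* The last assertion cannot come from a Kullback–Leibler condition. Write $K$ for the Kullback–Leibler divergence. If $\Pi(f:K(f_0,f)<1)=p>0$, convexity gives $K(f_0,m_1)\le1+\log(1/p)$. The sets $\{g:K(g,m_1)\le j\}$ are closed in $L^1$. They are nowhere dense among densities, as one sees by adding a narrow spike of small mass. So the Kullback–Leibler support of every prior is meagre.

## 3. Illustrations

### 3.1. Multivariate normal mixtures

Let the kernel be the normal density on $\mathbb R^d$ with mean $\xi$ and precision matrix $\Lambda$. Assume that $G_0$ has full support. Assume also that, given $\xi$, the matrix $\Lambda$ is Wishart with $\nu>d-1$ degrees of freedom and a positive definite scale matrix $S(\xi)\le sI$, for constants $\nu$ and $s$. This covers both the conjugate normal–inverse Wishart measure and the product of a normal and an inverse Wishart law.

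**Theorem 5.** *Under these assumptions, the posterior of the Dirichlet mixture is strongly consistent at every density on $\mathbb R^d$.*

*Proof.* Every density is in the Hellinger support, by the first paragraph of the proof of Theorem 4.

Condition on the data, the partition into clusters and the mean parameters of the clusters. The cluster precisions $\Lambda_j$ are then independent Wishart matrices with scale at most $sI$ and $\nu+n_j$ degrees of freedom, where $n_j$ is the cluster size. So the conditional mean of $\exp(\sum_j\operatorname{tr}\Lambda_j/(4s))$ is at most $2^{d(\nu+1)n/2}$. Hence, for a constant $C$,
$$\sum_{j\le K_n}\operatorname{tr}\Lambda_j\le Cn\tag{4}$$
with posterior probability at least $1-e^{-n}$.

Fix $\eta$ and a cube $Q$ with $P_0(Q^c)\le\eta$. Under (4) write $f^\circ=g_1+g_2$, where $g_1$ collects the components with $\operatorname{tr}\Lambda_j\le n^{1/d}$.

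By Pinsker's inequality, translating $g_1$ by $t$ changes it by at most $|t|n^{1/(2d)}$ in $L^1$. By inequality (6) below, $g_1$ is within $\eta$ in $L^1(Q)$ of a histogram of mass at most one on a fixed grid of $O(\sqrt n)$ cells. These histograms have an $\eta$-net of size $e^{O(\sqrt n)}$.

The function $g_2$ has at most $Cn^{1-1/d}$ components, each a normal density bounded by $(Cn)^{d/2}$. A Vapnik–Chervonenkis subgraph class bounded by $b$ has an $\eta$-net in $L^1(Q)$ of size polynomial in $b/\eta$ (Van der Vaart and Wellner, 1996, Theorem 2.6.7). Discretizing the weights as well, we get a $2\eta$-net for the possible $g_2$ of size $\exp(O(n^{1-1/d}\log n))$.

Thus there are $e^{o(n)}$ functions $v$ such that, whenever (4) holds and $\|f-f^\circ\|_1\le\eta$, one of them satisfies $\int_Q|f-v|\le5\eta$. For the set $S_v=\{x\in Q:f_0(x)>v(x)\}$ we then have
$$P_0(S_v)-P_f(S_v)\ge\int_Q(f_0-f)_+-10\eta\ge\tfrac12\|f_0-f\|_1-11\eta.$$
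The theorem follows from (2) and Corollary 2. ∎

### 3.2. Adaptive rates under contamination

Shen, Tokdar and Ghosal (2013) obtain nearly minimax rates for normal mixtures with a common scale, under conditions on the tails of $f_0$ and on the ratios of its derivatives to $f_0$. The rates of Canale and De Blasi (2017) for location–scale mixtures are slower by a power of $n$. Theorem 2 needs no such conditions on $f_0$, and it allows base measures with much mass on small scales.

Take the kernel $\varphi_\sigma(x-\xi)$ on $\mathbb R$, where $\varphi_\sigma$ is the $N(0,\sigma^2)$ density. Assume that on $[0,1]\times(0,1]$ the measure $G_0$ has a density at least $c\sigma^b$, for some $c,b>0$.

Let $1\le p\le\infty$, $\beta>(1/p-1/2)_+$ and $\delta_n=n^{-\beta/(2\beta+1)}$. Let $\mathcal B$ be the set of densities on $[0,1]$ whose square roots lie in a fixed ball of the Besov space $B^\beta_{p,\infty}[0,1]$. These densities may vanish, and for suitable $\beta$ and $p$ they may be discontinuous or unbounded.

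**Theorem 6.** *Under these assumptions there is a constant $C$ such that, for all $n\ge3$ and all densities $f_0$ on $\mathbb R$ with $H(f_0,\mathcal B)\le\delta_n$,*
$$E\,\Pi_n\big(A_{C\delta_n\log^2n}\big)\le Ce^{-n\delta_n^2}.$$

*Proof.* We may take $n$ large. Choose $f_1\in\mathcal B$ with $H(f_0,f_1)\le2\delta_n$, and put $k=\lceil n\delta_n^2\rceil$.

*Step 1: reduction to beta densities.* The Besov ball is bounded in $L^s$ for some $s>2$. Moreover, there is a piecewise polynomial $u$ of bounded degree, with $k$ pieces, such that $\|\sqrt{f_1}-u\|_2=O(k^{-\beta})=O(\delta_n)$ (DeVore, 1998).

Cut each piece at the real parts of the roots of its polynomial. Then set $u=0$ on the pieces shorter than $n^{-B}$. By Hölder's inequality the error remains $O(\delta_n)$ if the constant $B$ is large.

On a remaining piece $[y,z]$, the function $u^2$ is a nonnegative constant times a product of factors $|x-\alpha|^2+\gamma^2$ with $\alpha\notin(y,z)$. Each $|x-\alpha|$ is a nonnegative combination of $x-y$ and $z-x$. So $u^2/\|u\|_2^2$ is a mixture of $O(k)$ affine images of densities on $[0,1]$ of the form
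$$\pi(x)=c_{ij}\,x^i(1-x)^j,\qquad i+j\le q,$$
with $q\ge1$ fixed. This mixture is within Hellinger distance $O(\delta_n)$ of $f_0$.

*Step 2: approximation of one beta density.* Put
$$L=\max(4q,12\sqrt{\log n}),\qquad a_l=2^{-l-1},\qquad\sigma_l=a_l/L,\qquad I_l=[a_l,1-a_l].$$
The polynomial $v_l=\sum_r(-\sigma_l^2/2)^r\pi^{(2r)}/r!$ satisfies $\varphi_{\sigma_l}*v_l=\pi$ and has bounded coefficients. On $(0,1)$ we have $|\pi^{(r)}(x)|\le(q/\min(x,1-x))^r\pi(x)$. Therefore $v_l\ge(2-e^{1/2})\pi\ge0$ on $[a_l/4,1-a_l/4]$.

Let $F_l=\varphi_{\sigma_l}*(v_l1_{I_l})$. Then $F_0=0$, and $\|F_m-\pi1_{[0,1]}\|_1=O(1/n)$ for $m=\lceil\log_2n\rceil$. With $\tau^2=\sigma_l^2-\sigma_{l+1}^2$ we have $v_{l+1}=\varphi_\tau*v_l$, and hence
$$F_{l+1}-F_l=\varphi_{\sigma_{l+1}}*\Big[1_{I_{l+1}}\cdot\varphi_\tau*(v_l1_{I_l^c})-1_{I_{l+1}^c}\cdot\varphi_\tau*(v_l1_{I_l})\Big].$$

Truncate $\varphi_\tau$ to $[-a_l/4,a_l/4]$. This changes the bracket by $O(e^{-L^2/64})=O(n^{-2})$ in $L^1$. After truncation the second term vanishes. The first is nonnegative, has bounded mass, and is supported in two subintervals of $[0,1]$ of length $O(L\sigma_{l+1})$.

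On each subinterval, replace this mixing measure by one with at most $J+1$ atoms and the same moments up to order $J$, as in Ghosal and Van der Vaart (2001). By the Hermite expansion of the normal density, the squared $L^1$ error is $O(\sum_{j>J}(C'L)^{2j}/j!)$ for a constant $C'$. This is $O(n^{-4})$ for a suitable $J=O(\log n)$.

Summing over $l<m$ and normalizing, we find a normal mixture with $O(\log^2n)$ components within $O(1/n)$ of $\pi1_{[0,1]}$ in $L^1$.

*Step 3: prior mass.* We now have a normal mixture $g$ with $k'=O(k\log^2n)\le n$ components and $H(f_0,g)=O(\delta_n)$. Its means lie in $[0,1]$ and its scales in $[n^{-B'},1]$, for a constant $B'$.

In the stick-breaking representation of $G$, require the first $k'$ atoms to be within $n^{-B'-1}$ of those of $g$. Require also the first $k'$ stick fractions to be within $n^{-3}$ of those that produce the weights of $g$. This event has probability at least $e^{-O(k'\log n)}$, and on it $\|f-g\|_1=O(1/n)$.

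So (1) holds with $\varepsilon$ a large multiple of $\delta_n\log^{3/2}n$. The second part of Theorem 2 completes the proof. ∎

### 3.3. Mixtures with a common scale

Lemma 2 does not cover a random parameter shared by all components. The next example shows that Corollary 1 can then fail.

**Theorem 7.** *Let $f=\int\varphi_\sigma(\cdot-\xi)\,G(d\xi)$, where $G$ is a Dirichlet process with standard normal base measure, and $\sigma$ is independent of $G$ with full support in $(0,\infty)$. Then every density is in the Hellinger support, but the posterior is not weakly consistent at the Cauchy density.*

*Proof.* The support is found as in the proof of Theorem 4.

Fix a partition of the sample into $K$ clusters, with sizes $n_j$, sample means $\bar x_j$ and total within-cluster sum of squares $S$. Up to a constant, minus twice the log likelihood of $v=\sigma^2$ is
$$\Gamma(v)=(n-K)\log v+\frac Sv+\sum_j\Big[\log(v+n_j)+\frac{n_j\bar x_j^2}{v+n_j}\Big].$$
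Fix $t\ge1$. For $v\le t$ and $v'\in[2t,3t]$,
$$\Gamma(v)-\Gamma(v')\ge\Big[(n-K)\log v+\frac S{4v}\Big]+\frac S{4t}+\sum_j\frac{\bar x_j^2}{16tn_j}-O(n).$$

With probability tending to one, a Cauchy sample satisfies
$$\max_i|X_i|\ge n^{0.9},\qquad\sum_i|X_i|\le n^{1.1},\qquad\min_{i\ne j}|X_i-X_j|\ge n^{-3}.$$
The bracket is zero if $K=n$. Otherwise $S\ge n^{-6}/2$, and minimizing over $v$ shows that the bracket is at least $-O(n\log n)$.

Consider the cluster of the observation of largest absolute value. If $|\bar x_j|\le n^{0.9}/2$, then $S\ge n^{1.8}/4$. If not, then $n_j\le2n^{0.2}$ and $\bar x_j^2/n_j\ge n^{1.6}/8$.

Hence $\Gamma(v)-\Gamma(v')\to\infty$, uniformly in $v$, $v'$ and the partition. It follows that $\Pi_n(\sigma^2\le t)\to0$ in probability for every $t$. Since $P_f[-1,1]\le2/\sigma$ while $P_0[-1,1]=1/2$, weak consistency fails. ∎

## 4. Lemmas and Proofs

*Proof of Lemma 1.* We may assume $\Pi(B_\varepsilon)>0$. Fix $f\in B_\varepsilon$, and put $y=\sqrt{f/f_0}$ and $O_f=\{i:y(X_i)<1/2\}$. We have
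$$P_0(1-y)\le\varepsilon^2/2,\qquad P_0(1-y)^2\le\varepsilon^2,\qquad P_0(y<1/2)\le4\varepsilon^2.$$
Thus $Ee^{|O_f|}\le e^{4(e-1)n\varepsilon^2}$, and $|O_f|>8n\varepsilon^2$ has probability at most $e^{-n\varepsilon^2}$.

Let $t=1/y$ where $y\ge1/2$, and $t=1$ elsewhere. The identity $1/y-1=(1-y)+(1-y)^2/y$ shows that $t-1\le(1-y)+2(1-y)^2$ everywhere. Therefore
$$E\,R_{[n]\setminus O_f}(f)^{-1/2}=(P_0t)^n\le e^{5n\varepsilon^2/2}.$$
So $R_{[n]\setminus O_f}(f)<e^{-7n\varepsilon^2}$ also has probability at most $e^{-n\varepsilon^2}$.

Call $f\in B_\varepsilon$ good if neither event occurs. By Fubini's theorem and Markov's inequality, the good $f$ have prior mass at least $\Pi(B_\varepsilon)/2$ with probability at least $1-4e^{-n\varepsilon^2}$. For a good $f$,
$$\sum_{|O|\le8n\varepsilon^2}R_{[n]\setminus O}(f)\ge e^{-7n\varepsilon^2}.$$
Integrating over the good $f$ proves the lemma. ∎

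*Proof of Lemma 2.* Write $(M)_n=M(M+1)\cdots(M+n-1)$. The partition formula of Lo (1984) states that
$$(M)_n\,m_n(x_1,\dots,x_n)=\sum_{\mathcal P}M^{|\mathcal P|}\prod_{D\in\mathcal P}(|D|-1)!\int\prod_{i\in D}\psi_\theta(x_i)\,G_0(d\theta),$$
where $\mathcal P$ runs over the partitions of $[n]$. Keep only the partitions in which no block meets both $[j]$ and its complement. This gives
$$(M)_n\,m_n\ge(M)_j\,m_j\cdot(M)_{n-j}\,m_{n-j}.$$
Since $M+i\ge(1+i)/\kappa$, Bernoulli's inequality yields
$$\frac{(M)_n}{(M)_j(M)_{n-j}}=\prod_{i=0}^{j-1}\Big(1+\frac{n-j}{M+i}\Big)\le\prod_{i=0}^{j-1}\Big(1+\frac{n-j}{1+i}\Big)^\kappa=\binom nj^\kappa.$$

For a Pitman–Yor process with discount $\gamma$, the factor $(|D|-1)!$ becomes $(1-\gamma)_{|D|-1}$, and $M^{K}$ becomes $c_K=\prod_{i=0}^{K-1}(M+i\gamma)$. Since $c_{K+K'}\ge c_Kc_{K'}$, the same proof applies. ∎

*Proof of Theorem 1.* The assertion is trivial if $n\varepsilon^2<1$. Let $\mathcal O$ be the family of subsets of $[n]$ of size at most $8n\varepsilon^2\le n/2$. Its cardinality satisfies
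$$N\le\big(e/(8\varepsilon^2)\big)^{8n\varepsilon^2}\le e^{16n\bar\varepsilon^{\,2}}.$$

Let $\Omega$ be the event of Lemma 1. On $\Omega$, by (1), some $O\in\mathcal O$ has $Z_{[n]\setminus O}\ge e^{-8n\varepsilon^2}/(2N)$. The functions $m_n$ are symmetric and $\binom n{|O|}\le N$, so supermultiplicativity gives
$$Z_{[n]}\ge Z_O/\Delta,\qquad\Delta=2N^{\kappa+1}e^{8n\varepsilon^2}.\tag{5}$$
Note that $N\Delta\le e^{60\kappa n\bar\varepsilon^{\,2}}$. For this $O$,
$$\Pi_n(A)\le\frac\Delta{Z_O}\int_AR_O\,R_{[n]\setminus O}\,d\Pi=\Delta\int_AR_{[n]\setminus O}(f)\,\Pi(df\mid X_O),$$
where $\Pi(\cdot\mid X_O)$ is the posterior given only $X_O=(X_i)_{i\in O}$.

Let $\phi$ be a test, and let $\phi_O$ be its value on the first $\lceil n/2\rceil$ observations with indices outside $O$. Then
$$1_\Omega\,\Pi_n(A)\le\sum_{O\in\mathcal O}\Big[\phi_O+\Delta\int_A(1-\phi_O)\,R_{[n]\setminus O}(f)\,\Pi(df\mid X_O)\Big].$$
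In each term the set $O$ is nonrandom, so $X_O$ is independent of the other observations. By Fubini's theorem, the conditional expectation of the integral given $X_O$ is at most $\sup_{f\in A}E_f(1-\phi)$. Taking expectations and the infimum over $\phi$ gives $E[1_\Omega\Pi_n(A)]\le N\Delta\,\rho_n(A)$. ∎

*Proof of Lemma 3.* Given the latent variables and the data, the mass $W$ that $G$ puts outside $\{\theta_1,\dots,\theta_n\}$ has the Beta$(M,n)$ law. Clearly $\|f-f^\circ\|_1\le2W$. For integer $M$, the mean of $(1-W)^{-n/2}$ equals
$$\prod_{i=0}^{M-1}\frac{n+i}{n/2+i}\le2^M.$$
This mean increases with $M$, so it is at most $2^{M+1}$ in general. Markov's inequality gives (2).

For $O\in\mathcal O$, let $D_O$ be the event that at least $l$ clusters contain no index of $O$. If $K_n\ge8n\varepsilon^2+l$, then every $D_O$ occurs. Let $m_n(x;D_O)$ be the joint density of the data and this event in the Bayesian model. By (5),
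$$1_\Omega\,\Pi_n(K_n\ge8n\varepsilon^2+l)\le\Delta\sum_{O\in\mathcal O}\frac{m_n(X_1,\dots,X_n;D_O)}{m_{|O|}(X_O)\prod_{i\notin O}f_0(X_i)},$$
with $m_0=1$. Given $X_O$, the expectation of the fraction is at most the conditional probability of $D_O$ given $X_O$ in the Bayesian model.

To bound that probability, generate the latent variables by the Pólya urn, starting with the indices in $O$. The $i$th draw opens a new cluster with probability $M/(M+i-1)$, independently of all earlier draws and observations. These probabilities sum to at most $\lambda_n$. Hence the conditional probability of $D_O$ is at most $\lambda_n^l/l!\le(e\lambda_n/l)^l$, which proves (3). ∎

For Theorem 2 we need tests against the set $\mathcal M_k$ of mixtures of at most $k$ kernels. This set need not be totally bounded. Bounded functions of likelihood ratios were used for such classes by Lecestre (2023), and the symmetrization with a quadratic offset follows Liang, Rakhlin and Sridharan (2015). We give a direct proof of the form that we need.

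**Lemma 4.** *Let the kernel have dimension at most $V$, and let $n\ge2$, $1\le k\le n$ and $r>0$. Let $A$ be the set of $f\in A_r$ whose $L^1$ distance from $\mathcal M_k$ is less than $r^2/16$. Then*
$$\rho_n(A)\le3n^{6Vk}e^{-nr^2/320}.$$

*Proof.* Take a countable $L^1$-dense subset of $\mathcal M_k$. Write each of its members as $g=\sum_{j\le k}w_j\psi_{\theta_j}$ with positive weights, repeating kernels if necessary. Define
$$v_j(x)=n^{-2}\,\#\{1\le i\le2n^2:\ w_j\psi_{\theta_j}(x)>in^{-2}f_0(x)\},\qquad u_g=\min\Big(\sum_jv_j,\,2\Big)-1.$$
Then $|u_g|\le1$. Also $|u_g-u_g^*|\le1/n$, where $u_g^*=\min(g/f_0,2)-1$ and $0/0=0$.

Let $n'=\lceil n/2\rceil$. The values of $v_j$ at $2n'$ given points are determined by the trace of a subgraph on at most $4n^3$ given points. By Sauer's lemma, the functions $u_g$ have at most $(4n^3+1)^{Vk}\le n^{6Vk}$ different restrictions to $2n'$ points.

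Put $b=1/20$ and
$$T=\sup_g\ \exp\sum_{i\le n'}\Big[b\big(u_g(X_i)-P_0u_g\big)-b^2\big(u_g(X_i)^2+P_0u_g^2\big)\Big].$$
Let $X_i'$ be an independent copy of the sample, and let $s_i$ be independent random signs. Jensen's inequality and symmetry give
$$ET\le E\sup_g\ \exp\sum_{i\le n'}\Big[bs_i\big(u_g(X_i)-u_g(X_i')\big)-b^2\big(u_g(X_i)^2+u_g(X_i')^2\big)\Big].$$
Condition on both samples, and bound the supremum by the sum over the distinct restrictions. Since $\cosh(b(y-z))\le e^{b^2(y^2+z^2)}$, each term has mean at most one. So $ET\le n^{6Vk}$.

Now let $f\in A$, and choose $g$ in the countable set with $\|f-g\|_1\le r^2/16$. Then $H(g,f_0)\ge3r/4$. Put $D=\int(g-f_0)u_g^*\,d\mu$. Considering separately the sets $\{g\le2f_0\}$ and $\{g>2f_0\}$, we find
$$H(g,f_0)^2\le D,\qquad P_0(u_g^*)^2\le D,\qquad P_g(u_g^*)^2\le2D.$$

We use $e^{-z+z^2}\le1-z+2z^2$ for $|z|\le b$, and then replace $f$ by $g$ and $u_g$ by $u_g^*$. This gives
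$$\begin{aligned}\frac1{n'}\log E_fT^{-1}&\le-b(P_fu_g-P_0u_g)+b^2\big(P_0u_g^2+2P_fu_g^2\big)\\&\le-bD+5b^2D+\frac{br^2}8+\frac{3b}n\ \le\ -\frac{r^2}{80}+\frac{3b}n.\end{aligned}$$
Hence $E_fT^{-1}\le2e^{-n'r^2/80}$.

By Markov's inequality, the test $1\{T>e^{n'r^2/160}\}$ has errors at most $n^{6Vk}e^{-n'r^2/160}$ and $2e^{-n'r^2/160}$. ∎

*Proof of Theorem 2.* By enlarging $C$ we may assume $n^{-1/2}\le\varepsilon\le1/4$. Then
$$e^{60\kappa n\bar\varepsilon^{\,2}}\le e^{30\kappa n\varepsilon^2\log n}.$$
Put $\ell=\log n$ for the first assertion and $\ell=1$ for the second. Let $l=\lceil C_1n\varepsilon^2\ell\rceil$.

If $C_1$ is large, then $l/(e\lambda_n)\ge e$ in the first case and $l/(e\lambda_n)\ge n^{a/2}$ in the second. After a further increase of $C_1$, the last term of (3) is at most $e^{-n\varepsilon^2}$ in both cases. So there is an integer $1\le k\le\min(n,C_2n\varepsilon^2\ell)$ with
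$$E\,\Pi_n(K_n>k)\le5e^{-n\varepsilon^2}.$$

Let $r=C\varepsilon\sqrt{\ell\log n}$. If $f\in A_r$, $K_n\le k$ and $\|f-f^\circ\|_1<r^2/16$, then $f$ belongs to the set $A$ of Lemma 4. By (2), Theorem 1 and Lemma 4,
$$E\,\Pi_n(A_r)\le9e^{-n\varepsilon^2}+2^{M+1}e^{-nr^2/64}+3\exp\Big(\Big(30\kappa+6VC_2-\frac{C^2}{320}\Big)n\varepsilon^2\ell\log n\Big).$$
For large $C$ this is at most $Ce^{-n\varepsilon^2}$. ∎

*Proof of Theorem 3.* Let $L=50$ and $N=\lceil20L^2n/\log n\rceil$. Divide $[0,1)$ into $N$ equal intervals $I_a$, and $[1,2)$ into $n^2$ equal intervals $J_b$. The kernels are
$$\psi_0=1_{[0,1)},\qquad\psi_{a,b}=(1-n^{-2})N1_{I_a}+1_{J_b}.$$
Their subgraphs are unions of at most two rectangles, so the dimension is bounded.

Let $G_0$ give mass $1/2$ to the index $0$ and spread the rest uniformly over the pairs $(a,b)$. Put $\tau=\varepsilon_n^2/4$ and
$$f_0=(1-\tau)1_{[0,1)}+\tau1_{[1,2)}.$$
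The prior weight of $\psi_0$ is uniform on $[0,1]$. When it exceeds $1-\tau$ we have $\|f-f_0\|_1\le4\tau$. So $\Pi(B_{\varepsilon_n})\ge\tau$, and (1) holds for large $n$.

With probability tending to one, the number $k$ of observations in $[1,2)$ lies between $n^{1/4}/8$ and $n^{1/4}$, and they fall in distinct intervals $J_{b_1},\dots,J_{b_k}$. Condition on these observations, and let $\Pi'$ be the posterior given them alone. By conjugacy, under $\Pi'$,
$$f=w_0\psi_0+\sum_{j\le k}w_j\psi_{a_j,b_j}+w_*f_*.$$
Here the $a_j$ are independent and uniform, the weight vector is independent of them and uniform on the simplex, and $f_*$ is a density. The other observations $Y_i$ are i.i.d. uniform on $[0,1)$, and $\Pi_n$ is proportional to $\prod_if(Y_i)\,d\Pi'$.

Let $D_1$ be the event $\sum_{j=1}^kw_j\le9k/N$. Let $D_2$ be the event that the $a_j$ are distinct, $w_1,\dots,w_k\in[L/N,2L/N]$, and $w_*\le n^{-2}$. For large $n$,
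$$\Pi'(D_1)\le(k+1)(9k/N)^k,\qquad\Pi'(D_2)\ge\tfrac12(k+1)!\,(L/N)^kn^{-2}.$$
Hence $\Pi'(D_1)/\Pi'(D_2)\le2n^2(9e/L)^k\to0$. The integral of $\prod_if(Y_i)$ over $D_1$ has expectation at most $\Pi'(D_1)$.

On $D_2$ we have $f\ge(1-n^{-2})^2\tilde f$ on $[0,1)$, where
$$\tilde f=\frac{w_0+N\sum_jw_j1_{I_{a_j}}}{1-w_*}$$
is a density on $[0,1)$. Let $\tilde Z$ be the average of $\prod_i\tilde f(Y_i)$ under $\Pi'(\cd\mid D_2)$. It has mean one.

Two independent draws satisfy $\int\tilde f\tilde f'\le1+5L^2U/N$, where the number $U$ of intervals they share is hypergeometric. Its moment generating function is at most that of the Binomial$(k,k/N)$ law. So
$$E\tilde Z^2\le\exp\Big(\frac{k^2}Ne^{5L^2n/N}\Big)\le\exp\Big(\frac{k^2n^{1/4}}N\Big)\to1.$$
The denominator of the posterior is therefore at least $\Pi'(D_2)/2$ with probability tending to one. It follows that $\Pi_n(D_1)\to0$ in probability.

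Outside $D_1$, the set $S=\bigcup_jI_{a_j}$ has $P_f(S)\ge4k/N$ and $P_0(S)\le k/N$. Hence
$$H(f_0,f)\ge\sqrt{P_f(S)}-\sqrt{P_0(S)}\ge\sqrt{k/N}\ge c\,\varepsilon_n\sqrt{\log n}.$$
This proves the theorem. ∎

*Proof of Theorem 4.* Suppose first that $G_0$ has full support. For any density $f_0$, the mixtures $\int\psi_{\xi,\sigma}f_0(\xi)\,d\xi$ tend to $f_0$ in $L^1$ as $\sigma\to0$. The map $\theta\mapsto\psi_\theta$ is $L^1$-continuous, so finite mixtures are dense among all densities. By the stick-breaking representation, each neighborhood of a finite mixture has positive prior mass. Thus every density is in the Hellinger support.

It remains to prove the equivalence, for arbitrary $G_0$. If $\Pi(B_\varepsilon)=0$, then $\Pi_n(B_\varepsilon)=0$, so the support condition is necessary. For sufficiency we verify Corollary 2. As in the tests of Barron (1989), we use a partition whose number of cells is proportional to $n$.

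Fix $\eta\in(0,1)$ and a cube $Q$ with $P_0(Q^c)\le\eta$. Divide $Q$ into $\lfloor(n\eta^2/2)^{1/d}\rfloor^d$ equal cubic cells of side $h$. Then $h\to0$ and $nh^d$ stays bounded. Let $\mathcal S_n$ consist of all unions of cells, so that $|\mathcal S_n|\le e^{n\eta^2/2}$.

For $v\in L^1$, let $\bar v$ be its average on each cell. Bounding $|v(x)-\bar v(x)|$ by the average of $|v(x)-v(y)|$ over the cell of $x$ gives
$$\int_Q|v-\bar v|\le2^d\sup_{|t|_\infty\le h}\|v(\cdot+t)-v\|_1.\tag{6}$$
In particular, $\int_Q|f_0-\bar f_0|\le\eta$ for large $n$.

Choose $T$ so large that
$$2^d\sup_{|t|_\infty\le1/T}\|\psi(\cdot+t)-\psi\|_1\le\eta,\qquad\int_{|x|_\infty>T}\psi\le\eta.$$
Since $P_0$ is absolutely continuous and $nh^d$ is bounded, there is $\delta>0$ such that, for large $n$, every union of at most $(2T^2+2)^d\delta n$ cells has $P_0$-measure at most $\eta$.

Let $g$ be a mixture of at most $\delta n$ kernels. Write $g=g_1+g_2$, where $g_1$ collects the components with $\sigma\ge Th$. By (6), $\int_Q|g_1-\bar g_1|\le\eta$.

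Let $U$ be the union of the cells that meet one of the cubes $\{|x-\xi|_\infty\le T^2h\}$ around the locations of the components of $g_2$. Then $P_0(U)\le\eta$ and $\int_{Q\setminus U}g_2\le\eta$. Let $S$ be the union of the cells outside $U$ on which $\bar f_0>\bar g_1$. We obtain
$$\begin{aligned}P_0(S)-P_g(S)&\ge\int_{Q\setminus U}(\bar f_0-\bar g_1)_+-\eta\\&\ge\int_{Q\setminus U}(f_0-g)_+-3\eta\ \ge\ \tfrac12\|f_0-g\|_1-5\eta.\end{aligned}$$

Taking $g=f^\circ$, we see that $f\in\mathcal G_n$ whenever $K_n\le\delta n$ and $\|f-f^\circ\|_1\le\eta$. By (2), the second condition fails with exponentially small posterior probability.

For the first condition, fix $\varepsilon\le1/4$ with $8\varepsilon^2\le\delta/2$. Since $f_0$ is in the Hellinger support, (1) holds for large $n$. With $l=\lfloor\delta n/2\rfloor$, the factor $(e\lambda_n/l)^l$ in (3) decreases faster than every exponential. Hence $\sum_nE\,\Pi_n(\mathcal G_n^c)<\infty$, and Corollary 2 completes the proof. ∎
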